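# CONTRASTIVE PRETRAINING AS KERNEL LEARNING: THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive Language-Image Pretraining (CLIP) has been interpreted as selecting a Reproducing Kernel Hilbert Space (RKHS) shared by many logistic regression tasks. We determine how much of that selection the pretraining can accomplish. The learner receives the exact law of $q$ labeled points from a random task, so $q=2$ corresponds to unlimited contrastive pairs. It must then fit $T$ tasks from $n$ labels each. Let $\rho(n)$ be the optimal rate when the kernel is known, and let $M$ be the number of candidate kernels. For every fixed $q\ge2$, the minimax rate is
$$\rho(n)+\min\Big\{\frac{\log M}{nT},\ \rho\big(\sqrt{nT}\big)\Big\}$$
up to logarithmic factors. This holds when the RKHS radius is at least a small power of $n$, the rate is polynomially small, and $T$ is at least the effective dimension. Thus pretraining removes all dependence on the size of the kernel family, but leaves an effective sample size of only $\min\{n,\sqrt{nT}\}$. No fixed block size improves on pairs. The upper bound is an entropy estimate that holds over all kernels at once. The lower bound hides a random subspace from every statistic of order $q$ by reflecting an auxiliary field with Gaussian moments.

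## 1 INTRODUCTION

CLIP [20] trains an embedding from pairs of related inputs and then transfers it to tasks with few labels. The paper *CLIP as Multi-Task Multi-Kernel Learning* [1] proposes an explanation. The embedding defines a kernel, the labels define binary tasks, and training selects the kernel that the tasks share. For a supervised estimator with $T$ tasks, $n$ labels per task and $M$ candidate kernels, that paper obtains a squared error of order
$$n^{-1/(1+s)}\big(1+\log M/\sqrt T\big)$$
per active kernel. Here $s$ is the exponent of eigenvalue decay. The result requires incoherent kernels and $\log M=o(\sqrt n)$.

This leaves open what the contrastive stage contributes. Pretraining sees very many tasks but only two points from each. Also, for a family of neural kernels, $\log M$ may far exceed the number of downstream labels. The question is whether such pretraining is as good as being told the kernel.

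For linear regression the answer is yes: pairs reveal the second moment of the target function, and hence its best approximating subspaces. For logistic regression, pairs reveal only the second moment of a nonlinear function of the target. We show that this changes the exponent of the rate, even when the logits are uniformly small. With RKHS radius $B$, put
$$\rho(n)=\big(B^{2s}/n\big)^{1/(1+s)}.$$
Our contributions are the following.

- We construct an estimator with risk $\rho(\min\{n,\sqrt{nT}\})$ up to logarithms. From pretraining it uses only a spectral embedding of dimension $O(n)$. It needs no list of candidate kernels and no incoherence.

- We prove a matching lower bound against learners that know the exact joint law of any fixed number of labeled points per task. Pretraining and downstream tasks have the same distribution in this bound, and every task is well specified.

- We determine the dependence on $M$. Up to logarithms, pretraining does not improve the minimax rate until $\log M/(nT)$ reaches $\rho(\sqrt{nT})$. Beyond that point, enlarging the family costs nothing.

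In summary, for an unrestricted family, contrastive pretraining delivers the rate of the true kernel when $T$ is of order $n$ or larger. With polynomially fewer tasks it falls polynomially short.

### 1.1 RELATED LITERATURE

One line of work identifies contrastive embeddings with the leading eigenfunctions of a pair operator [10; 11; 15]. Its guarantees for linear prediction require the target to lie near their span. Related analyses use redundancy of views [23] or approximate sufficiency [17]. We assume only that the tasks share some kernel.

A second line concerns kernel selection. Fast rates for one task are given in [13; 22]. In Baxter's model [6], Pentina and Ben-David [19] show that the cost of selection vanishes as the number of sufficiently large tasks grows. These bounds depend on the complexity of the kernel family.

The closest work on small tasks is that of Aliakbarpour et al. [3]. They learn a rank-$k$ representation for noiseless halfspaces from $k+2$ points per task; see also [4]. Cao, Liang and Valiant [7] recover the row space of a low-rank matrix from two entries per row, which is the linear case mentioned above. To our knowledge, no minimax rate was known for transfer from small tasks under a nonlinear link and an unknown kernel.

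Our proofs use several established ideas. Monotonicity of the link is used as in Chow's theorem [8] and in generalized linear models [12]. We also use local entropy [25], the dual Sudakov inequality [18] and the matrix exponential method [2]. Lower bounds by moment matching appear in [14], and for large-margin learning in [9]. Our construction combines the polynomial designs of Nisan and Wigderson [16] with a finite version of Stein's identity [21].

### 1.2 NOTATION

We write $\|\cdot\|$ for the norm of $L_2=L_2(\Pi)$ and $|\cdot|$ for the Euclidean norm. For a multi-index, $|\cdot|$ is the sum of its entries. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. A tuple $F=(f_1,\dots,f_R)$ is identified with the operator $v\mapsto R^{-1/2}(\langle f_t,v\rangle)_{t\le R}$, so that $\|F\|_{\rm HS}^2=R^{-1}\sum_t\|f_t\|^2$. The function $\tanh$ acts on tuples pointwise. Constants $c,C>0$ may change between appearances. They depend only on the fixed parameters $s,b,q,\delta$ introduced below.

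## 2 CONTRASTIVE PRETRAINING AS LEARNING FROM SMALL TASKS

As in [1], all tasks share a covariate law $\Pi$ on a standard Borel space $\mathcal X$. We treat $\Pi$ as known, since pretraining data are unlimited. A task is a function $f$, and its labels satisfy
$$\log\frac{\mathbb P(y=1\mid x)}{\mathbb P(y=-1\mid x)}=2f(x),\qquad\text{that is,}\qquad \mathbb E[y\mid x]=\tanh f(x).$$
An *environment* is a probability law $Q$ on tasks.

A *block* is obtained by drawing $f\sim Q$ and then $q$ independent labeled points from $f$. We call its distribution the *block law*. For $q\ge2$ it determines the pair kernel
$$\Gamma(x,x')=\mathbb E[yy'\mid x,x']=\mathbb E_Q[\tanh f(x)\tanh f(x')].$$
As an operator on $L_2$, $\Gamma$ is positive semidefinite and has trace at most one.

The contrastive objective of [1] is $yy'K(x,x')$, whose expectation is $\langle K,\Gamma\rangle_{\rm HS}$. More generally, any training procedure that uses independent blocks can be simulated from the block law. We give the learner this law exactly. Our lower bound therefore covers every choice of loss, architecture and number of blocks.

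## 3 MULTI-TASK MULTI-KERNEL LOGISTIC REGRESSION AFTER PRETRAINING

Let $\mathcal K$ be a family of kernels. Let $\mathcal Q(\mathcal K)$ consist of the environments that satisfy the assumptions of Section 5 with some $K\in\mathcal K$.

Tasks $f_1,\dots,f_T$ are drawn independently from $Q$, and each supplies $n$ labeled points $(x_{ti},y_{ti})$. An estimator may use these data, $\Pi$, $\mathcal K$ and the block law. The minimax risk is
$$\mathfrak R_q(n,T,M)=\sup_{\Pi,\ |\mathcal K|\le M}\ \inf_{\widehat f}\ \sup_{Q\in\mathcal Q(\mathcal K)}\ \mathbb E\,\frac1T\sum_{t=1}^T\|\widehat f_t-f_t\|^2 .$$
We allow $M=\infty$, which places no restriction on the family. Sums of a fixed number of base kernels, as in [1], are covered by listing their rescaled sums in $\mathcal K$.

## 4 METHOD

Set
$$\bar n=\min\{n,\sqrt{nT}\},\qquad \epsilon=\rho(\bar n),\qquad k=\lceil(B^2/\epsilon)^s\rceil,\qquad D=\lceil k/\epsilon\rceil. \tag{4.1}$$
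If $\epsilon>1$ we output zero. Otherwise let $R=T+\lceil CD\log(2D)\rceil$, with $C$ large enough that $(2+2\log R)/R\le1/D$.

Let $P$ be the projection onto the top $D$ eigenfunctions of $\Gamma$. We use only that $P$ has rank at most $D$ and that
$$\|(I-P)\Gamma(I-P)\|_{\rm op}\le2/D. \tag{4.2}$$
Let $\mathcal M$ be the set of $R$-tuples $F$ such that

1. every entry is bounded by $b$ in supremum norm;
2. $F$ is within Hilbert–Schmidt distance $\sqrt\epsilon$ of an operator of rank at most $k$;
3. $\|(\tanh F)(I-P)\|_{\rm op}^2\le5/D$.

The entries of $F$ need not be close to the range of $P$. Nevertheless, Lemma A.3 gives a small finite set $\mathcal N\subset\mathcal M$ that approximates every member of $\mathcal M$ to squared error $C\epsilon$.

Let $\mathcal G$ consist of all windows of $T$ cyclically consecutive entries of members of $\mathcal N$. Our estimator is
$$\widehat f=\operatorname*{argmin}_{g\in\mathcal G}\ \sum_{t=1}^T\sum_{i=1}^n\big(y_{ti}-\tanh g_t(x_{ti})\big)^2. \tag{4.3}$$
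The extra $R-T$ entries represent unobserved tasks and require no data. We make no claim that (4.3) can be computed efficiently.

## 5 ASSUMPTIONS

Fix $s\in(0,1]$ and $b>0$, and let $B\ge1$.

**Assumption 5.1** (Bounded Kernel). The kernel $K$ is measurable, has a separable RKHS, and satisfies $K(x,x)\le1$.

**Assumption 5.2** (Spectral Decay). Its eigenvalues on $L_2(\Pi)$ satisfy $\mu_j\le j^{-1/s}$.

**Assumption 5.3** (Bounded Tasks). For $Q$-almost every $f$, we have $\|f\|_K\le B$ and $\|f\|_\infty\le b$.

Unlike [1], we keep the RKHS radius separate from the bound on the logits, so that $B$ may grow while the likelihood stays well conditioned. We impose neither incoherence nor an interpolation inequality. The assumptions imply that every task is within squared distance $B^2k^{-1/s}$ of the span of the top $k$ eigenfunctions of $K$.

## 6 MAIN RESULT

**Theorem 6.1.** Fix $q\ge2$ and $\delta>0$. Suppose that
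$$B\ge n^\delta,\qquad \rho(\sqrt{nT})\le n^{-\delta},\qquad T\ge T_0:=(B^4n)^{s/(2+s)}.$$
Then for every $1\le M\le\infty$,
$$c\,r^*\le\mathfrak R_q(n,T,M)\le C\,r^*\log^2(2n),$$
where
$$r^*=\min\{1,\rho(n)\}+\min\Big\{\frac{\log M}{nT},\ \rho(\sqrt{nT})\Big\}.$$

The condition $T\ge T_0$ is equivalent to $\rho(\sqrt{nT})\le\sqrt{T/n}$. It says that there are at least as many tasks as relevant eigenfunctions at accuracy $\rho(\sqrt{nT})$. Theorem 6.1 is therefore a consequence of the next two results.

**Theorem 6.2.** For all $q\ge2$ and all $n,T,M$,
$$\mathfrak R_q(n,T,M)\le C\,r^*\log^2(2n).$$

**Theorem 6.3.** Fix $q\ge2$ and $\delta>0$. If $B\ge n^\delta$, then
$$\mathfrak R_q(n,T,M)\ge c\min\{1,\rho(n)\}+c\min\Big\{\frac{\log M}{nT},\ \rho(\sqrt{nT}),\ \sqrt{\frac Tn},\ n^{-\delta}\Big\}.$$

The first term is the cost of fitting the tasks in a known RKHS. The second is the cost of the uncertainty about the kernel that survives pretraining. At accuracy $\epsilon$ there are $k=(B^2/\epsilon)^s$ relevant features, and the block law leaves about $k/\epsilon$ parameters of each undetermined. Balancing $\epsilon$ against $k^2/(\epsilon nT)$ gives $\rho(\sqrt{nT})$.

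For $M=\infty$, apart from the common factor $B^{2s/(1+s)}$, the rate is
$$n^{-1/(1+s)}+(nT)^{-1/(2+2s)}.$$
The case $s=1$ covers all bounded kernels and gives $B/\sqrt n+B/(nT)^{1/4}$. Since $\delta$ is arbitrary, neither exponent can be improved by a bound with polynomial dependence on $B$.

For fewer than $T_0$ tasks our bounds do not match. They still separate pretraining from knowledge of the kernel.

**Corollary 6.4.** If $B\ge n^\delta$ and $1\le T\le T_0$, then
$$\mathfrak R_q(n,T,\infty)\ge c\min\big\{(B^{2s}/n)^{1/(2+s)},\ n^{-\delta}\big\}.$$

*Proof.* The risk is nonincreasing in $T$: given more tasks, apply an estimator to every cyclic window and average its outputs for each task. Now apply Theorem 6.3 with $\lceil T_0\rceil$ tasks, using $\rho(\sqrt{nT_0})=\sqrt{T_0/n}=(B^{2s}/n)^{1/(2+s)}$. $\square$

## 7 CONCLUSION

In the multi-task kernel model of CLIP, unlimited pretraining on blocks of fixed size gives an effective sample size of $\min\{n,\sqrt{nT}\}$ over an unrestricted kernel family. The exact rate remains open for $T<T_0$, for bounded $B$, and for blocks that grow with $n$. We also do not know whether the rate can be attained in polynomial time when $T<n$.

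## A PROOF OF THEOREM 6.2

We use the notation of Section 4 and assume $\epsilon\le1$. Since $(B^2/\epsilon)^s=\bar n\epsilon\ge1$,
$$k\le2\bar n\epsilon,\qquad D\le3\bar n,\qquad 1/R\le1/D\le\epsilon,\qquad \epsilon\ge1/n. \tag{A.1}$$

**Lemma A.1.** A tuple of $R$ independent tasks from $Q$ lies in $\mathcal M$ with probability at least $1-1/R$.

*Proof.* The first two conditions follow from Section 5. For the third, put
$$v_t=(I-P)\tanh f_t,\qquad S_t=\sum_{i\le t}v_i\otimes v_i,\qquad Z_t=R+\operatorname{tr}(e^{S_t}-I).$$
Since $\|v_t\|\le1$, we have $e^{v_t\otimes v_t}\preceq I+2v_t\otimes v_t$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ in the span of $v_1,\dots,v_t$. This gives
$$Z_t\le Z_{t-1}+2+2\langle v_t,(e^{S_{t-1}}-I)v_t\rangle .$$
By (4.2) and $Z_{t-1}\ge R$, we obtain $\mathbb EZ_t\le(1+2/R+4/D)\mathbb EZ_{t-1}$. Hence
$$\mathbb E\exp\|S_R\|_{\rm op}\le\mathbb EZ_R\le R\,e^{2+4R/D}.$$
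By Markov's inequality, with probability at least $1-1/R$,
$$\|S_R\|_{\rm op}/R\le4/D+(2+2\log R)/R\le5/D.\qquad\square$$

The next lemma shows that a member of $\mathcal M$ is approximately determined by a finite matrix. That matrix need only be known in operator norm.

**Lemma A.2.** There is a constant $C_b\ge1$ such that, for $F,F'\in\mathcal M$ and $H=\tanh F-\tanh F'$,
$$\|H\|_{\rm HS}^2\le C_b\big(k\|HP\|_{\rm op}^2+\epsilon\big).$$

*Proof.* Since $\tanh$ is increasing and 1-Lipschitz, $\|H\|_{\rm HS}^2\le\langle H,F-F'\rangle_{\rm HS}$. Since the entries are bounded by $b$,
$$\|F-F'\|_{\rm HS}\le\cosh^2(b)\,\|H\|_{\rm HS}. \tag{A.2}$$
Write $F-F'=A+E$ with $\operatorname{rank}A\le2k$ and $\|E\|_{\rm HS}\le2\sqrt\epsilon$. The nuclear norm of $A$ is at most $\sqrt{2k}\,\|A\|_{\rm HS}$. Therefore
$$\|H\|_{\rm HS}^2\le\sqrt{2k}\,\|H\|_{\rm op}\big(\cosh^2(b)\|H\|_{\rm HS}+2\sqrt\epsilon\big)+2\sqrt\epsilon\,\|H\|_{\rm HS}.$$
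Young's inequality gives $\|H\|_{\rm HS}^2\le C(k\|H\|_{\rm op}^2+\epsilon)$. Finally, $\|H\|_{\rm op}\le\|HP\|_{\rm op}+2\sqrt{5/D}$ and $k/D\le\epsilon$. $\square$

**Lemma A.3.** There is a set $\mathcal N\subset\mathcal M$ with $\log|\mathcal N|\le CkR\log(2/\epsilon)$ such that every member of $\mathcal M$ is within squared Hilbert–Schmidt distance $C\epsilon$ of $\mathcal N$.

*Proof.* We use the dual Sudakov inequality [18]. For any norm $\|\cdot\|_\circ$ on a Euclidean space, the Euclidean unit ball can be covered by $\exp(C(\mathbb E\|g\|_\circ)^2/t^2)$ balls of $\|\cdot\|_\circ$-radius $t$. Here $g$ is a standard Gaussian vector. For $R\times D$ matrices, $\mathbb E\|g\|_{\rm op}\le\sqrt R+\sqrt D\le2\sqrt R$.

Let $\mathcal S\subset\tanh\mathcal M$ have Hilbert–Schmidt diameter at most $\Delta$, where $\Delta^2\ge8C_b\epsilon$. The matrices $YP$ with $Y\in\mathcal S$ lie in a Euclidean ball of radius $\Delta$. We can therefore partition $\mathcal S$ into at most $e^{CkR}$ parts, within each of which
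$$\|(Y-Y')P\|_{\rm op}^2\le\frac{\Delta^2}{8C_bk}.$$
By Lemma A.2, each part has Hilbert–Schmidt diameter at most $\Delta/2$.

Start with $\Delta=2$ and repeat until $\Delta^2<8C_b\epsilon$. This takes $O(\log(2/\epsilon))$ steps. Choose one member of each final part and apply (A.2). $\square$

We also need a standard bound for least squares [5]. We include its proof.

**Lemma A.4.** Let $T$ tasks have labels in $\{\pm1\}$ and regression functions $\eta_t$. Let $\mathcal H$ be a finite set of $T$-tuples of $[-1,1]$-valued functions, and put $e(h)=T^{-1}\sum_t\|h_t-\eta_t\|^2$. With $n$ samples per task, the least squares estimator over $\mathcal H$ satisfies
$$\mathbb E\,e(\widehat h)\le2\min_{h\in\mathcal H}e(h)+\frac{64\log|\mathcal H|}{nT}.$$

*Proof.* Let $Z_h$ be the sum over all observations of $\xi=(y-h_t(x))^2-(y-\eta_t(x))^2$. We have $|\xi|\le4$, $\mathbb E\xi=\|h_t-\eta_t\|^2$ and $\mathbb E\xi^2\le16\,\mathbb E\xi$. The bound $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{-\xi/32}\le e^{-\mathbb E\xi/64}$. Summing over $h$,
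$$\mathbb E\exp\big(nT\,e(\widehat h)/64-Z_{\widehat h}/32\big)\le|\mathcal H|.$$
Apply Jensen's inequality and use $\mathbb EZ_{\widehat h}\le nT\min_he(h)$. $\square$

*Proof of Theorem 6.2.* Extend the observed tasks to $R$ independent tasks. Every cyclic window of length $T$ has the same law as the observed tuple. Averaging over windows and applying Lemmas A.1 and A.3 gives
$$\mathbb E\min_{g\in\mathcal G}\frac1T\sum_{t=1}^T\|g_t-f_t\|^2\le C\epsilon+4b^2/R\le C\epsilon .$$
Since $|\mathcal G|\le R|\mathcal N|$, (A.1) gives
$$\frac{\log|\mathcal G|}{nT}\le C\log^2(2n)\Big(\frac kn+\frac{kD}{nT}\Big)\le C\epsilon\log^2(2n).$$
Apply Lemma A.4 conditionally on the tasks, and then (A.2). The estimator (4.3) has risk at most
$$C\log^2(2n)\big(\rho(n)+\rho(\sqrt{nT})\big).$$

For finite $M$ there is a second estimator, which ignores the block law. Take $\epsilon=\rho(n)\le1$ and $k=\lceil n\epsilon\rceil$. For each kernel, projection onto its top $k$ eigenfunctions and a volume bound show that its admissible tasks have a $C\sqrt\epsilon$-net of log-size $Ck\log(2/\epsilon)$. Take the union, over kernels, of the $T$-fold products of these nets. Lemma A.4 gives risk at most
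$$C\rho(n)\log(2n)+C\frac{\log M}{nT}.$$
The best of these two estimators and the zero estimator proves the theorem. $\square$

**Remark A.5** (Finitely many pairs). For finite $M$, the exact block law can be replaced by $Cn^3\log M+\operatorname{poly}(n,B)$ independent pairs.

Indeed, for each kernel take a $D^{-3/2}$-net of its admissible tasks. Form all averages of $D^3$ operators $\tanh f\otimes\tanh f$ with $f$ in that net. The resulting class has log-size $\log M+\operatorname{poly}(n,B)$. Sampling $D^3$ tasks from $Q$ shows that it contains an operator within Hilbert–Schmidt distance $3D^{-3/2}$ of $\Gamma$.

Apply Lemma A.4 with covariate $(x,x')$ and label $yy'$. The resulting estimate satisfies $\mathbb E\|\widehat\Gamma-\Gamma\|_{\rm HS}^2\le CD^{-3}$. Its top $D$ eigenfunctions therefore satisfy (4.2), except with probability $C/D\le C\epsilon$.

## B PROOF OF THEOREM 6.3

The construction is motivated by the following observation. If a logit contained a white Gaussian component, we could reflect that component in any subspace without changing the law of the task. The change in the logit would lie in the chosen subspace. White noise violates our assumptions, however, because it needs too many features. We show that a logit with few features can imitate it in all moments of bounded order, once the logit has passed through $\tanh$.

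### B.1 THE DOMAIN AND TWO LEMMAS

Fix the integers
$$m=\lceil2/(s\delta)\rceil,\qquad d=4m(q+1),\qquad h=q+d,\qquad j=hm,\qquad L=(h+1)(j+1).$$
For a prime $p\ge L$, let $\mathcal X\subset\mathbb F_p^L$ consist of the evaluations at $L$ distinct points of all polynomials of degree less than $m$. Let $\Pi$ be uniform on $\mathcal X$, and put $N=|\mathcal X|=p^m$. Each coordinate is uniform under $\Pi$, and two distinct points agree in fewer than $m$ coordinates. We identify functions on $\mathcal X$ with vectors in $\mathbb R^N$. All constants below are independent of $p$.

Let $\mathcal A$ be the set of additive functions
$$F(x)=\sum_{i=1}^LF_i(x_i),\qquad \|F_i\|_\infty\le\beta:=b/(2L).$$
For a multi-index $\mathbf e\in\mathbb N^{\mathcal X}$ with $1\le|\mathbf e|\le q$, define
$$\Theta_{\mathbf e}(f)=\prod_x\big(1+\tanh f(x)\big)^{e_x}.$$
Given a task, the probability of any block is a polynomial of degree at most $q$ in the values of $\tanh f$. Hence the *moment vector* $(\mathbb E\,\Theta_{\mathbf e}(f))_{\mathbf e}$ determines the block law.

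**Lemma B.1** (Reflection). There is $\alpha_0\in(0,1]$ with the following property. For every $0<\alpha\le\alpha_0$ there is a random pair $(F,\psi)\in\mathcal A\times\mathbb R^N$ such that

(a) the moments of $\psi$ of degree at most $d$ are those of $N(0,I_N)$;

(b) for every orthogonal projection matrix $U$ with entries bounded in absolute value by $2/p$, and every $\mathbf e$,
$$\big|\mathbb E\,\Theta_{\mathbf e}(F-2\alpha U\p\)
$$

is replaced by the following bound:
$$\big|\mathbb E\,\Theta_{\mathbf e}(F-2\alpha U\psi)-\mathbb E\,\Theta_{\mathbf e}(F)\big|\le Cp^{-d/2}.$$

**Lemma B.2** (Exact correction). There is a law $\nu_0$ on $\mathcal A$ with the following property. Every vector within $cN^{-q}$ of its moment vector in supremum norm is the moment vector of a law $\nu$ on $\mathcal A$ with $\nu\le2\nu_0$.

These lemmas are proved in Sections C and D. We also use two elementary facts about the Kullback–Leibler divergence.

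- The divergence between labels with means $\tanh a$ and $\tanh a'$ is at most $(a-a')^2/2$, because $(\log\cosh)''\le1$.
- If a law on $\{\pm1\}^J$ has mean $\bar z$, its divergence from the uniform law is at least $|\bar z|^2/2$. This follows from subadditivity of entropy and Pinsker's inequality.

### B.2 ENVIRONMENTS WITH A COMMON BLOCK LAW

**Proposition B.3.** There are constants $p_0,c_0>0$ with the following property. Suppose that $p\ge p_0$ is prime, and that an integer $k\ge1$ and a number $\epsilon>0$ satisfy
$$k\le\min\{T,N/p\},\qquad 2^{kN}\le M,\qquad \epsilon\le\alpha_0^2k/N, \tag{B.1}$$
$$p^{1/s}+\epsilon k^{1/s}\le c_0B^2,\qquad T(k+n\epsilon)\le c_0kN. \tag{B.2}$$
Then $\mathfrak R_q(n,T,M)\ge\epsilon/8$.

*Proof.* Put $\alpha^2=\epsilon N/k$, and take $(F,\psi)$ from Lemma B.1.

**(The hidden subspace)** Let $\mathcal S$ be the set of matrices $\sigma\in\{\pm1\}^{N\times k}$ for which $G=\sigma^\top\sigma/N$ satisfies $I/2\preceq G\preceq2I$. With probability at least $1/2$, all singular values of a uniform sign matrix lie within $C\sqrt k$ of $\sqrt N$ [24, Theorem 4.6.1]. Since $k\le N/p_0$, the set $\mathcal S$ contains at least half of all sign matrices.

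For $\sigma\in\mathcal S$, let $U=\sigma G^{-1}\sigma^\top/N$ be the projection onto its column space. Its entries are bounded by $2k/N\le2/p$. Define
$$\mathcal E=\big\{\|2\alpha U\psi\|_\infty\le b/2,\ |U\psi|^2\le2k+p\big\},\qquad u=-2\alpha U\psi\,\mathbb I\{\mathcal E\}.$$
By Lemma B.1(a) and the moments of normal and chi-squared variables,
$$\mathbb E\,(U\psi)(x)^d\le Cp^{-d/2},\qquad \mathbb E\big(|U\psi|^2-k\big)^{d/2}\le Ck^{d/4}.$$
Since $d/2$ is even, Markov's inequality gives
$$\mathbb P(\mathcal E^c)\le CNp^{-d/2}+Cp^{-d/4}\le CN^{-q-1}. \tag{B.3}$$

By Lemma B.1(b) and (B.3), the moment vector of $F+u$ equals that of $F$ plus an error $\Delta_\sigma$ with $\|\Delta_\sigma\|_\infty\le CN^{-q-1}$. For large $p_0$, Lemma B.2 provides a law $\nu_\sigma\le2\nu_0$ whose moment vector is that of $\nu_0$ minus $\Delta_\sigma$. Set
$$Q_\sigma=\tfrac12\,\mathrm{Law}(F+u)+\tfrac12\,\nu_\sigma .$$
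All the environments $Q_\sigma$ have exactly the same block law.

Every task of $Q_\sigma$ can be written as
$$f=F+\alpha\,\sigma a/\sqrt N,\qquad F\in\mathcal A,\quad a\in\mathbb R^k.$$
In the first component, $a=-2G^{-1}\sigma^\top\psi\,\mathbb I\{\mathcal E\}/\sqrt N$, so $a^\top Ga=4|U\psi|^2\mathbb I\{\mathcal E\}$. In the second, $a=0$. For each $\sigma$, Lemma B.1(a) gives
$$|a|^2\le16(k+p),\qquad \mathbb E\,aa^\top\preceq8I,\qquad \mathbb E|a|^4\le Ck^2,\qquad k\le\mathbb E\,a^\top Ga\le2k. \tag{B.4}$$
For the last lower bound, we used $\mathbb E[|U\psi|^2\mathbb I\{\mathcal E^c\}]\le k\sqrt{3\,\mathbb P(\mathcal E^c)}\le k/2$.

**(The kernels)** Write $\sigma(x)$ for a row of $\sigma$. Let $K_\sigma=K_1+K_2$, where
$$K_1(x,x')=c_1p^{1-1/s}\sum_{i=1}^L\mathbb I\{x_i=x_i'\},\qquad K_2(x,x')=c_1k^{-1/s}\langle\sigma(x),\sigma(x')\rangle .$$
On $L_2(\Pi)$, the operator $K_1$ has rank at most $Lp$ and norm at most $c_1Lp^{-1/s}$. The operator $K_2$ has rank $k$ and norm at most $2c_1k^{-1/s}$. For small $c_1$, the $i$-th eigenvalue of each is at most $(2i)^{-1/s}/2$. Weyl's inequality then gives Assumption 5.2. Also, $K_\sigma(x,x)\le c_1(L+1)\le1$.

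All tasks are bounded by $b$. By (B.4), their RKHS norms satisfy
$$\|f\|_{K_\sigma}^2\le Cp^{1/s}+Ck^{1/s}\alpha^2|a|^2/N\le Cp^{1/s}+C\epsilon k^{1/s}(1+p/k).$$
Considering $k\le p$ and $k>p$ separately, and using $\epsilon\le1$, this is at most $C(p^{1/s}+\epsilon k^{1/s})\le B^2$. Thus every $Q_\sigma$ belongs to $\mathcal Q(\mathcal K)$, where $\mathcal K=\{K_\sigma:\sigma\in\mathcal S\}$ has at most $M$ members.

**(Bound on the information)** Draw $\sigma$ uniformly from $\mathcal S$. For each task $t$, reveal its data, its mixture component, its additive part $F_t$, and
$$\widetilde a_t=a_t+\xi_t/\sqrt8 ,$$
where the $\xi_t\sim N(0,I_k)$ are independent. Call all of this information $W$. The block law and $\mathcal K$ do not depend on $\sigma$, so any estimator is a function of $W$.

Compare the law of $W$ given $\sigma$ with the reference law that uses $\nu_0$ in place of $\nu_\sigma$ and sets every $a_t=0$. This reference law does not depend on $\sigma$. By the chain rule and convexity, each task contributes divergence at most
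$$\log2+4\,\mathbb E|a|^2+\frac{n\alpha^2}{2N}\,\mathbb E\,a^\top Ga\le C(k+n\epsilon).$$
Hence $I(\sigma;W)\le CT(k+n\epsilon)$.

Let $\bar\sigma=\mathbb E[\sigma\mid W]$. The prior has divergence at most $\log2$ from the uniform law on sign matrices. The second fact in Section B.1 and (B.2) therefore give
$$\mathbb E\|\bar\sigma\|_{\rm HS}^2\le2\big(I(\sigma;W)+\log2\big)\le Cc_0kN. \tag{B.5}$$

**(Bound on the risk)** Put $\bar G=\bar\sigma^\top\bar\sigma/N$ and $A=\sum_t\widetilde a_t\widetilde a_t^\top$. Convexity of the operator norm gives $\bar G\preceq2I$. By (B.5),
$$\mathbb E\|\bar G\|_{\rm HS}^2\le2\,\mathbb E\operatorname{tr}\bar G\le Cc_0k.$$
Given $\sigma$, the vectors $\widetilde a_t$ are independent. By (B.4) and $k\le T$,
$$\mathbb E\|A\|_{\rm HS}^2\le CTk^2+81T^2k\le CT^2k.$$
For small $c_0$, the Cauchy–Schwarz inequality now gives $\mathbb E\operatorname{tr}(\bar GA)\le Tk/2$.

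The posterior mean of $\sigma\widetilde a_t$ is $\bar\sigma\widetilde a_t$. So any vectors $v_t$ determined by $W$ satisfy
$$\sum_t\mathbb E\Big|v_t-\frac{\sigma\widetilde a_t}{\sqrt N}\Big|^2\ge\sum_t\mathbb E\,\widetilde a_t^\top G\widetilde a_t-\mathbb E\operatorname{tr}(\bar GA)\ge\frac{Tk}2 .$$
Moreover, $\mathbb E|\sigma(\widetilde a_t-a_t)|^2/N=k/8$. Using $|x|^2\ge|x+y|^2/2-|y|^2$, we obtain
$$\sum_t\mathbb E\big|v_t-\sigma a_t/\sqrt N\big|^2\ge Tk/8 .$$
Take $v_t=(\widehat f_t-F_t)/\alpha$. The Bayes risk is at least $\alpha^2k/(8N)=\epsilon/8$. $\square$

### B.3 CHOICE OF PARAMETERS

*Proof of Theorem 6.3.* We first prove the usual bound for a known kernel. Let $\Pi$ be uniform on $J=\lceil n\rho(n)\rceil$ points, and take $K(x,x')=J^{1-1/s}\mathbb I\{x=x'\}$. Let $f=\theta\zeta$, where $\zeta$ is uniform on $\{\pm1\}^J$ and $\theta^2=c\min\{1,\rho(n)\}$.

Since $J\le2(B^2/\rho(n))^s$, the assumptions hold for small $c$. Only a task's own data carry information about its $\zeta$, and this information is at most $n\theta^2/2$. Thus the posterior mean has expected squared length at most $n\theta^2\le J/2$. It follows that
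$$\mathfrak R_q(n,T,M)\ge c\min\{1,\rho(n)\}. \tag{B.6}$$

Now let $r$ be the second minimum in Theorem 6.3, and let $C_1$ be a large constant. By (B.6), we may assume $r>C_1\min\{1,\rho(n)\}$. We have $r\le1$, $\rho(n)\ge1/n$ and $r\le\rho(\sqrt{nT})$. These imply
$$n\ge nr>C_1,\qquad \sqrt{n/T}>C_1.$$
Set
$$k=\lceil r\sqrt{nT}\rceil,\qquad N_0=nTr/k,\qquad \epsilon=c_2r,$$
where $c_2$ is a small constant. Then
$$C_1T/2\le\tfrac12\min\{nTr,\sqrt{nT}\}\le N_0\le\sqrt{nT}\le n.$$
By Bertrand's postulate, there is a prime $p$ with $2^{-m}N_0\le N=p^m\le N_0$. For large $C_1$, it satisfies $p_0\le p\le n^{1/m}$.

We verify (B.1) and (B.2).

- Since $r\le\sqrt{T/n}$, we have $k\le T$.
- If $k=1$, then $k\le N/p$. Otherwise, $k/N\le2^mk^2/(nTr)\le2^{m+2}r\le2^{m+2}n^{-\delta}\le1/p$.
- We have $kN\le nTr\le\log M$, so $2^{kN}\le M$.
- We have $k/N\ge k^2/(nTr)\ge r$, so $\epsilon\le\alpha_0^2k/N$ if $c_2\le\alpha_0^2$.
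- Since $r\le\rho(\sqrt{nT})$, we have $k\le2(B^2/r)^s$, and hence $\epsilon k^{1/s}\le2^{1/s}c_2B^2$. Also, $p^{1/s}\le n^\delta\le C_1^{-\delta}B^2$.
- Finally, $T(k+n\epsilon)/(kN)\le2^m(2/C_1+c_2)$.

All conditions hold when $C_1$ is large and $c_2$ is small. Proposition B.3 gives $\mathfrak R_q(n,T,M)\ge c_2r/8$. Together with (B.6), this proves the theorem. $\square$

## C PROOF OF LEMMA B.1

For $z\in\{0,1\}^L$, write $|z|=\sum_iz_i$ and $z_A=\prod_{i\in A}z_i$.

**Lemma C.1.** The functions $z_A\tanh^i(\beta|z|)$, with $|A|\le j$ and $0\le i\le h$, are linearly independent on $\{0,1\}^L$.

*Proof.* Multiply by $(1+e^{2\beta|z|})^h$. The polynomials $(w-1)^i(w+1)^{h-i}$ form a basis of the polynomials of degree at most $h$. It therefore suffices to rule out a nontrivial identity
$$\sum_{i=0}^ha_i(z)\,t_i^{|z|}=0,\qquad t_i=e^{2\beta i},$$
in which the $a_i$ are multilinear of degree at most $j$.

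Consider the operation $g\mapsto g|_{z_l=1}-t_i\,g|_{z_l=0}$. On a term $a(z)t^{|z|}$, it removes the variable $z_l$ and replaces $a$ by
$$(t-t_i)\,a|_{z_l=0}+t\,\partial_la .$$
This never increases the degree, and it lowers the degree when $t=t_i$.

Suppose that $a_{i_0}\ne0$, and let $z_A$ be one of its monomials of largest degree. For each $i\ne i_0$, apply the operation with $t_i$ in $j+1$ fresh coordinates outside $A$. There are enough coordinates, because $L\ge j+h(j+1)$.

All terms other than the one indexed by $i_0$ disappear. The coefficient of $z_A$ in that term is multiplied only by the nonzero numbers $t_{i_0}-t_i$. This is a contradiction. $\square$

*Proof of Lemma B.1.*

**(Construction)** Let $z$ be uniform on $\{0,1\}^L$. By Lemma C.1, we can prescribe the inner products of a function with all the functions listed there. So for each $1\le l\le d$ there is a function $\lambda_l$ such that
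$$\mathbb E\big[\lambda_l(z)\,\theta(\beta|z|)\mid(z_i)_{i\in J}\big]=\mathbb E\big[\theta^{(l)}(\beta|z|)\mid(z_i)_{i\in J}\big]. \tag{C.1}$$
This holds whenever $|J|\le j$ and $\theta$ is a polynomial in $\tanh$ of degree at most $h$. Put $\lambda_0=1$.

Let $\mathrm{He}_l$ be the monic Hermite polynomials and $\gamma$ the standard normal law. Choose bounded functions $w_1,\dots,w_d$ with
$$\int w_l\,\mathrm{He}_{l'}\,d\gamma=\mathbb I\{l=l'\},\qquad 0\le l'\le d.$$
They exist because the Hermite polynomials are linearly independent on $[-1,1]$. For small $\alpha_0$ and all $\alpha\le\alpha_0$,
$$d\gamma_z=\Big(1+\sum_{l=1}^d\alpha^l\lambda_l(z)\,w_l\Big)d\gamma$$
is a probability law. It satisfies $\int\mathrm{He}_l\,d\gamma_z=\alpha^l\lambda_l(z)$ for $0\le l\le d$.

Draw independent uniform bits $Z_i(v)$ for $i\le L$ and $v\in\mathbb F_p$. Define
$$z(x)=\big(Z_1(x_1),\dots,Z_L(x_L)\big),\qquad F(x)=\beta|z(x)|.$$
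Then $F\in\mathcal A$. Given the bits, draw the values $\psi(x)\sim\gamma_{z(x)}$ independently.

**(Integration by parts)** Let $\Theta(f)=\prod_x\theta_x(f(x))$, where each $\theta_x$ is a polynomial in $\tanh$ of degree at most $h$, and at most $q$ factors differ from $1$. For a multi-index $\mathbf l$ with $|\mathbf l|\le d$, write $\mathrm{He}_{\mathbf l}(\psi)=\prod_x\mathrm{He}_{l_x}(\psi(x))$. We claim that
$$\mathbb E\big[\mathrm{He}_{\mathbf l}(\psi)\,\Theta(F)\big]=\alpha^{|\mathbf l|}\,\mathbb E\big[\partial^{\mathbf l}\Theta(F)\big]. \tag{C.2}$$

At most $q+d=h$ points occur in this identity. Each shares at most $hm=j$ coordinates with the others. Condition on all the shared bits. The pairs $(z(x),\psi(x))$ at these points are then independent.

In the factor belonging to $x$, integrating out $\psi(x)$ produces $\alpha^{l_x}\lambda_{l_x}(z(x))$. Equation (C.1) then replaces $\lambda_{l_x}\theta_x$ by $\theta_x^{(l_x)}$. Multiplying the factors and removing the conditioning proves (C.2). Taking $\Theta=1$ proves part (a).

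**(Invariance under reflection)** Put $u=-2\alpha U\psi$ and $\Theta=\Theta_{\mathbf e}$. This function depends on at most $q$ coordinates, and its derivatives of each fixed order are bounded. Taylor's theorem and part (a) give
$$\mathbb E\,\Theta(F+u)=\sum_{i<d}\mathbb E\,\frac{(u\cdot\partial)^i}{i!}\Theta(F)+O(p^{-d/2}). \tag{C.3}$$

Write $u\cdot\partial=\psi\cdot v$, where $v=-2\alpha U\partial$ is a vector of commuting differential operators. As formal power series in $t$,
$$e^{t\,\psi\cdot v}=e^{t^2v\cdot v/2}\sum_{\mathbf l}\frac{t^{|\mathbf l|}v^{\mathbf l}}{\mathbf l!}\,\mathrm{He}_{\mathbf l}(\psi).$$
For $i<d$, the coefficient of $t^i$ involves Hermite degree at most $i$ and derivatives of $\Theta$ of order $i$. These derivatives are products of polynomials in $\tanh$ of degree at most $q+i\le h$. So (C.2) allows us to replace $\mathrm{He}_{\mathbf l}(\psi)$ by $(\alpha\partial)^{\mathbf l}$ inside the expectation.

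Since $U^\top U=U$, the series becomes
$$\exp\big(t^2v\cdot v/2+t\alpha\,v\cdot\partial\big)=\exp\big((t^2-t)\mathsf D\big),\qquad \mathsf D=2\alpha^2\,\partial^\top U\partial .$$
The sum in (C.3) is therefore
$$\sum_{a<d}\frac{\mathbb E\,\mathsf D^a\Theta(F)}{a!}\ \sum_{i<d}[t^i]\,(t^2-t)^a,$$
where $[t^i]$ extracts the coefficient of $t^i$.

The term $a=0$ is $\mathbb E\,\Theta(F)$. For $1\le a<d/2$, the inner sum contains every coefficient of $(t^2-t)^a$, so it is zero. For $a\ge d/2$, we have $|\mathsf D^a\Theta|\le Cp^{-a}$, because only $q$ coordinates contribute and the entries of $U$ are bounded by $2/p$. This proves part (b). $\square$

## D PROOF OF LEMMA B.2

Write $\operatorname{osc}$ for the supremum of a function minus its infimum. We first show that every coefficient vector $w$ satisfies
$$\operatorname*{osc}_{F\in\mathcal A}\ \sum_{\mathbf e}w_{\mathbf e}\Theta_{\mathbf e}(F)\ge c_3\max_{\mathbf e}|w_{\mathbf e}|, \tag{D.1}$$
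with $c_3>0$ independent of $p$.

Fix a multi-index $\mathbf e^*$ with support $\{x^1,\dots,x^l\}$, where $l\le q$. For $v\in\mathbb F_p$, let $\iota_i(v)$ be the least $a$ with $x_i^a=v$, or $0$ if there is none. For $\omega\in\mathbb R^{L\times(q+1)}$, put
$$F_\omega(x)=\sum_{i=1}^L\omega_{i,\iota_i(x_i)},\qquad H(\omega)=\sum_{\mathbf e}w_{\mathbf e}\Theta_{\mathbf e}(F_\omega).$$

The function $H$ is a polynomial of degree at most $q$ in the functions $\tanh(\sum_i\omega_{i,a_i})$, where $(a_i)\in\{0,\dots,q\}^L$. It thus belongs to a finite-dimensional space of bounded real-analytic functions that depends only on $L$ and $q$. Modulo constants, oscillation over all $\omega$ and oscillation over $\|\omega\|_\infty\le\beta$ are both norms on this space. They are therefore equivalent. Since $F_\omega\in\mathcal A$ when $\|\omega\|_\infty\le\beta$, it suffices to bound the oscillation over all $\omega$ from below.

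Because $L>qm$, each $x^a$ has a coordinate $i_a$ at which it differs from all other points of the support. Set $\omega_{i_a,a}=y_a$ for $a\le l$, set $\omega_{i,0}=-\tau$ for all $i$, and set the remaining entries to zero. Then $F_\omega(x^a)=y_a$.

Any point $x$ outside the support has a coordinate with $\iota_i(x_i)=0$. Hence $1+\tanh F_\omega(x)\to0$ as $\tau\to\infty$. In this limit, $H$ converges to
$$\sum_{\operatorname{supp}\mathbf e\,\subset\,\{x^1,\dots,x^l\}}w_{\mathbf e}\prod_{a=1}^l t_a^{\,e_{x^a}},\qquad t_a=1+\tanh y_a .$$
This polynomial has at most $q$ variables and degree at most $q$. Its oscillation on $(0,2)^l$ is therefore at least $c|w_{\mathbf e^*}|$. This proves (D.1).

Let $\mathcal C$ be the compact convex set of moment vectors of laws on $\mathcal A$. The left side of (D.1) is the support function of $\mathcal C-\mathcal C$. By separation, $\mathcal C-\mathcal C$ contains $c_3$ times each coordinate vector. So for each $\mathbf e$ there are laws $\nu_{\mathbf e}^+$ and $\nu_{\mathbf e}^-$ whose moment vectors differ by $c_3$ in coordinate $\mathbf e$ and agree elsewhere.

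Let $J\le(N+1)^q$ be the number of multi-indices. For $t\in[-1,1]^J$, define
$$\nu_t=\frac1J\sum_{\mathbf e}\Big(\frac{1+t_{\mathbf e}}2\,\nu_{\mathbf e}^++\frac{1-t_{\mathbf e}}2\,\nu_{\mathbf e}^-\Big).$$
Then $\nu_t\le2\nu_0$, and the moment vector of $\nu_t$ is that of $\nu_0$ plus $c_3t/(2J)$. This proves the lemma. $\square$
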